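# How Large Must an Exploring Critic Be? Lower Bounds for Greedy Agents with Affine Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Arjovsky's thesis proposes to explore by adding bonuses to the targets of a regression and acting greedily on the fitted critic. It argues that generalization can only help such an agent. We study the limits of this proposal on one-step problems whose mean reward is affine in a unit vector of $\mathbb R^d$, with ties broken in a fixed order.

First, suppose the environment may choose the state after seeing the critic. Then a critic that is linear in its parameters needs exactly $d(d+3)/2-1$ nonconstant features. With fewer, worst-case regret is $\Omega(T/\sqrt d)$ for all features, bonuses and regularizers. With this many, it can be $O(d\sqrt T\log T)$.

Second, suppose such a critic must dominate the true value everywhere and stay within a fixed, large enough range. For $d\ge40$ and small $\epsilon$, an average overestimate of $\epsilon$ then takes $\binom{d+n}{n}^{\Theta(1)}$ features, where $n=\Theta(\epsilon^{-1/2})$.

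Third, for $d\ge8$ and every continuous kernel, there is a finite bandit on which greedy kernel ridge regression with a constant prior mean never plays the best action, whatever the bonuses.

# 1 Introduction

If an agent knows the right model of its rewards, is that model enough to explore with? In a tabular problem it is. The agent adds a bonus to each empirical reward, the resulting table overestimates the optimal values, and greedy play corrects the overestimates [AOM17]. A single table holds both the estimates and their uncertainty.

Section 5.2 of Arjovsky's thesis [Arj21] proposes to carry this over to function approximation. For a one-step problem, the agent would fit

$$
Q_t\in\arg\min_Q\ \sum_{i<t}\big(Q(s_i,a_i)-Y_i-b_t(s_i,a_i)\big)^2+\lambda I(Q). \tag{1}
$$

The bonus $b_t$ should vanish as quickly as possible while keeping $Q_t$ above $Q^*$ at every state and action. The thesis views this as an out of distribution problem and suggests designing the regularizer $I$ for it, perhaps using invariance. It also argues that a better inductive bias always permits a smaller bonus, so that the over-generalization of pseudocount methods cannot occur.

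This is offered as a research program, and we ask how far the program can go. We take a favorable case, in which rewards are affine and the agent knows it. Adding a confidence width *after* the regression solves this case [APS11]. In (1), however, the fitted function must itself represent the uncertainty. We will see that this takes far more capacity than representing the reward.

## 1.1 Outline

- Section 2.1 gives a four-action example in which a table explores and the correctly specified model does not.
- Section 2.2 finds the exact number of features that a greedy linear critic needs against adaptively chosen states. It also bounds the description length of nonlinear critics.
- Section 2.3 treats bounded linear critics that are optimistic everywhere. Here the cost is superpolynomial, even with i.i.d. states and no noise.
- Section 2.4 removes the limits on dimension and range, and takes $I$ to be the squared norm of a fixed continuous kernel. For $d\ge8$, some finite bandit then defeats every choice of bonuses.

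Sections 3 and 4 discuss earlier work and the scope of the results. The proofs are in the appendices.

## 1.2 Definitions and Terminology

- Let $d\ge2$ and let $\mathbb S$ be the unit sphere of $\mathbb R^d$. A *state* is a list of available actions, each a point of $\mathbb S$. Except in Section 2.4, states are pairs $s=(x,x')$, with actions indexed by $a\in\{1,2\}$.
- Playing $x$ gives a reward in $[0,1]$ with conditional mean $r(x)=\theta_0+\theta^Tx$, where $0\le r\le1$ on $\mathbb S$. Episodes have one step, so $Q^*=r$.
- A *critic* is a real function $Q(s,a)$. In round $t\le T$ the agent chooses $Q_t$ from its history, possibly at random. The environment then presents a state $s_t$. The agent plays the action $a_t$ with the largest critic value, taking the first in case of a tie. We write $x_t$ for the vector played and $Y_t$ for its reward.
- An *instance* specifies the rewards and the rule for choosing states. This rule may depend on the history and on $Q_t$. For a deterministic agent, this is the usual setting of adversarial initial states [Jin+20].
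- The *regret* and the *surplus* are
$$
\mathrm{Reg}_T=\sum_{t\le T}\Big(\max_{x\in s_t}r(x)-r(x_t)\Big),\qquad
\mathrm{Sur}_T=\sum_{t\le T}\big(Q_t(s_t,a_t)-r(x_t)\big)_+ .
$$
The surplus measures how much bonus reaches the actions played. Whenever all the critics dominate $Q^*$, it bounds the regret.
- An agent is *optimistic* if, on every instance, with probability at least $3/4$ we have $Q_t\ge Q^*$ for all $t\le T$. As in [Arj21], this is required at all states and actions, including those never presented.
- We write $\Lambda=(d+1)\log(4T(T+1))$.

# 2 Optimism, Capacity, and Generalization

Our lower bounds use only the set of functions from which $Q_t$ is taken. They therefore hold for bonuses of any sign and size, computed in any way from the history.

## 2.1 A Motivating Example

**Example 2.1.** Take $d=2$, the four actions $\pm e_1,\pm e_2$, and the noiseless reward $r(x)=(1+ve_2^Tx)/2$ with an unknown sign $v$. A table with four entries and count bonuses has regret $O(\sqrt{T\log T})$.

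Now restrict the critic to affine functions of the action. This removes one parameter, and the class still contains $Q^*$. Every such critic satisfies

$$
Q(e_1)+Q(-e_1)=Q(e_2)+Q(-e_2).
$$

The environment offers the higher rated of $\pm e_1$, followed by the lower rated of $\pm e_2$. The agent always takes the first, always observes $1/2$, and never learns $v$. Averaged over $v$, its regret is $T/4$.

The agent needed to rate both $e_2$ and $-e_2$ above the actions it knew. No possible reward function does so, and so the model of the rewards cannot either.

## 2.2 How Many Features Are Needed?

We now let the designer choose any features, including discontinuous ones that depend on the whole state. Estimating the reward takes $d$ features besides the constant. Exploring takes exactly

$$
D_d=\frac{d(d+3)}2-1 .
$$

**Theorem 2.2.** *Consider agents whose critics have the form $Q_t(s,a)=c_t+w_t^T\psi(s,a)$, for a fixed Borel map $\psi$ with values in $\mathbb R^D$.*

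1. *If $D<D_d$, then for every $\psi$, every $T$ and every such agent, there is an instance with at most $2D+2$ states, chosen adaptively, on which*
$$
\mathbb E\,\mathrm{Reg}_T\ge\frac{T}{6\sqrt d}.
$$
2. *If $D=D_d$, there is a map $\psi$ such that, for every $T$, some optimistic agent of this form has $\mathbb E\,\mathrm{Reg}_T\le6\Lambda\sqrt T+1$ on every instance.*

*Proof.* See Appendix B.1.

The number $D_d$ is the dimension of the quadratic polynomials on $\mathbb S$, modulo constants. The upper bound replaces the usual confidence width by a quadratic that dominates it. The lower bound says that no other construction saves even one feature.

With fewer features, the Borsuk–Ulam theorem gives a quadratic whose near-minimizers and near-maximizers no critic can separate. The environment can then always make the agent choose a near-minimizer. These points lie close to a proper affine subspace, so they reveal almost nothing about the rejected actions.

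A quadratic cost remains for nonlinear critics, if we count bits.

**Proposition 2.3.** *Suppose the agent's critics belong to a fixed family that induces at most $2^b$ greedy policies. Then for every $T$ there is an instance, with adaptively chosen states, on which*

$$
\mathbb E\,\mathrm{Reg}_T\ge\frac{T}{12\sqrt d}\;2^{-(b+1)/\lfloor d^2/4\rfloor}.
$$

*Proof.* See Appendix B.2.

For fixed $d$, regret $T^{1/2+o(1)}$ thus requires $(1/2-o(1))\lfloor d^2/4\rfloor\log_2T$ bits to describe a critic. Describing the reward to accuracy $1/T$ takes only $O(d\log T)$ bits.

## 2.3 Bounded Critics

The quadratic critics of Theorem 2.2 take values of order $\sqrt T/\Lambda$ on unfamiliar actions, although all rewards lie in $[0,1]$. What happens if the critic must stay on the scale of the rewards?

Call an agent *$(B,R)$-bounded* if its critics always satisfy

$$
Q_t=\langle w_t,\psi\rangle,\qquad\|w_t\|\le B,\qquad|Q_t|\le R,
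$$

for a fixed Borel map $\psi$ into the unit ball of a separable Hilbert space. This includes kernel methods. Put

$$
N_j=\binom{\lfloor d/4\rfloor+j-1}{j}.
$$

**Theorem 2.4.** *Let $d\ge8$, $R\ge1$, and let $j\ge2$ be an integer.*

1. *Suppose $N_j\ge(5000\,j^2RB)^2$. For every optimistic $(B,R)$-bounded agent, there is an instance with i.i.d. states and noiseless rewards on which*
$$
\mathbb E\,\mathrm{Sur}_T\ge\frac{T}{3072\,Rj^2}.
$$
*If the critics are bounded by $R$ and lie in a $D$-dimensional space of Borel functions, one may take $B=R\sqrt D$.*

2. *If $R\ge13$, there is an optimistic agent whose critics are polynomials of degree at most $2j$ in the action, bounded by $R$, and which satisfies on every instance*
$$
\mathbb E\,\mathrm{Sur}_T\le\frac{195\,T}{Rj^2}+Rj^2\Lambda^2 .
$$

*Proof.* See Appendix B.3.

The two parts determine the cost of a small surplus. Call a linear space of Borel critics *$\epsilon$-sufficient* if, for all large $T$, some optimistic agent using critics from it, bounded by $R$, has $\mathbb E\,\mathrm{Sur}_T\le\epsilon T$ on every instance. Let $D(d,R,\epsilon)$ be the least dimension of such a space.

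**Corollary 2.5.** *There are absolute constants $c,C>0$ such that, for $R\ge13$, $d\ge40$ and $0<\epsilon\le\epsilon_0(R)$,*

$$
\binom{d+n}{n}^{c}\le D(d,R,\epsilon)\le\binom{d+n}{n}^{C},
\qquad n=\big\lceil(R\epsilon)^{-1/2}\big\rceil .
$$

*Proof.* See Appendix B.4.

For example, fix $R$ and an integer $k\ge1$, and suppose that the dimension or the norm is at most $d^k$. For large $d$, Theorem 2.4 applies with $j=2k+1$. The average surplus then stays above a constant that depends on neither $d$ nor $T$. In comparison, the usual upper confidence bound has $O(d^2)$ parameters and, with high probability, constant range and total surplus $O(\Lambda\sqrt T)$. It escapes the theorem because it is nonlinear in its parameters.

Theorem 2.4 concerns the surplus, which is the quantity that the program of [Arj21] seeks to reduce. It does not bound regret from below: rescaling a critic changes its range and its optimism without changing its greedy policy.

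## 2.4 Kernel Regularizers

One might finally allow infinitely many features and arbitrarily large values. Let $K$ be a positive semidefinite kernel on $\mathbb S$, with reproducing kernel Hilbert space $\mathcal H$. Take $I(Q)=\|Q-q_0\|_{\mathcal H}^2$ in (1), where $q_0$ is a constant initial value. For $\lambda>0$, the representer theorem gives

$$
Q_t\in\mathbb R+\operatorname{span}\{K(x_i,\cdot):i<t\}. \tag{2}
$$

This remains true if $q_0$ and $\lambda$ change with time. It also remains true if we add a penalty that depends only on the critic's values at the data, such as an empirical invariance penalty.

**Theorem 2.6.** *Let $d\ge8$ and let $K$ be any continuous positive semidefinite kernel on $\mathbb S$. There are distinct points $y_1,\dots,y_n,x^*$ and positive weights $\mu_i$ summing to one such that*

$$
Q(x^*)=\sum_i\mu_iQ(y_i)\qquad\text{for all }Q\in\mathbb R+\operatorname{span}\{K(y_i,\cdot)\}. \tag{3}
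$$

*Consequently, in the single state $(y_1,\dots,y_n,x^*)$ with reward $r(x)=(1+x^Tx^*)/2$, no agent satisfying (2) ever plays the unique best action $x^*$.*

*Suppose also that $K(x,x)\le1$ for all $x$, and that the $d$ coordinate functions belong to $\mathcal H$ with squared norms summing to at most $B^2$. Then the points can be chosen so that, for all $T$,*

$$
\mathrm{Reg}_T\ge\tfrac14\,(200B^2)^{-2/(d-5)}\,T .
$$

*Proof.* See Appendix B.5.

For the Gaussian kernel $e^{-|x-y|^2/2}=e^{-1}e^{x^Ty}$ we can take $B^2=ed$, so the bound approaches $T/4$ as $d$ grows.

Identity (3) is over-generalization of the kind that (1) was meant to exclude. The value of the untried action is always an average of the values of the others. It can tie for first place only when the critic is constant on all the actions.

# 3 Related Work

Adding an intrinsic reward to the targets of a critic is the approach of the pseudocount methods [Bel+16] to which [Arj21] responds. The closest earlier criticism is that of Rashid et al. [Ras+20]. They observe that intrinsic rewards reach untried actions only through generalization, and that training quickly erases an optimistic initialization. They support this with a two-action example and experiments, and add a separate bonus outside the network. Theorem 2.6 proves such a failure for every continuous kernel, every constant initialization and every bonus rule.

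Most provably efficient optimistic methods also place the bonus outside the regression [APS11, Jin+20, Yan+20]. Zanette et al. [Zan+20] note that this destroys linearity, and instead ask for optimism only at the initial state. Vakili and Olkhovskaya [VO24] suggest looking for upper confidence bounds within the same reproducing kernel Hilbert space. Theorem 2.4, with $R=B$, limits that approach. For $d\ge24$, no ball of fixed radius in the space of a bounded kernel gives vanishing average surplus, even for affine targets.

The closest precedent we know for Theorem 2.2 is the result of Janz, Akhavan and Szepesvári [JAS26] that linear ensemble sampling with at most $d/2$ members has linear regret. This gives a quadratic parameter count for one algorithm on a fixed action set. Our bound needs adaptive states, but it covers all features and all training rules, and it is exact. Dong, Yang and Ma [DYM21] prove that optimism over a class of neural networks can take exponentially many samples when the reward is linear. Their agent is slowed by the many reward functions it considers possible. In Theorem 2.4 the agent knows that the reward is affine, and the obstacle is representing the upper bound.

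Our techniques have several sources. Using the Borsuk–Ulam theorem to find intersecting convex hulls goes back to Bajmóczy and Bárány [BB79]. Related topological arguments bound the dimension of neighborly embeddings [Vas98] and sign-rank [HHM23]. Symmetrizing to a univariate polynomial and applying Markov's inequality follows [NS94, Raz03], and averages over random subspaces are analyzed by spherical harmonics in [KR11]. Lemma B.3 exhibits a failure of Frostman's maximum principle, whose role for kernels is discussed in [PZ18]. Both of our upper bounds are short modifications of [APS11].

# 4 Looking Forward

The hypotheses of the theorems show which routes remain open.

Theorem 2.2 and Proposition 2.3 use greedy play with a fixed tie rule, and states that may depend on the critic. An agent can manage with $d$ features if it chooses its parameter after seeing the state [APS11], or draws it at random and hides it from the environment [AG13]. Theorem 2.4 uses optimism at states that are never presented, and does not cover a nonlinearity, such as clipping, applied after the fit. Theorem 2.6 builds its actions for a given kernel, and does not cover learned kernels or nonconstant prior means.

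Our upper bounds are for one-step problems. They take the form (1) only with a regularizer that depends on the history, as explained in Appendix A. We do not know whether a fixed regularizer attains the threshold $D_d$.

# References

[AG13] S. Agrawal, N. Goyal. Thompson sampling for contextual bandits with linear payoffs. ICML, 2013.

[AH12] K. Atkinson, W. Han. *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*. Springer, 2012.

[AOM17] M. G. Azar, I. Osband, R. Munos. Minimax regret bounds for reinforcement learning. ICML, 2017.

[APS11] Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.

[Arj21] M. Arjovsky. *Out of Distribution Generalization in Machine Learning*. PhD thesis, New York University. arXiv:2103.02667.

[BB79] E. G. Bajmóczy, I. Bárány. On a common generalization of Borsuk's and Radon's theorem. *Acta Math. Acad. Sci. Hungar.*, 1979.

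[Bel+16] M. Bellemare et al. Unifying count-based exploration and intrinsic motivation. NeurIPS, 2016.

[DYM21] K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning: shelve optimism, embrace virtual curvature. arXiv:2102.04168.

[HHM23] H. Hatami, K. Hosseini, X. Meng. A Borsuk–Ulam lower bound for sign-rank and its applications. STOC, 2023.

[JAS26] D. Janz, A. Akhavan, C. Szepesvári. Sharp analysis of linear ensemble sampling. arXiv:2602.08026.

[Jin+20] C. Jin, Z. Yang, Z. Wang, M. I. Jordan. Provably efficient reinforcement learning with linear function approximation. COLT, 2020.

[KR11] B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.

[NS94] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Computational Complexity*, 1994.

[PZ18] L. Pronzato, A. Zhigljavsky. Bayesian quadrature and energy minimization for space-filling design. arXiv:1808.10722.

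[Ras+20] T. Rashid, B. Peng, W. Böhmer, S. Whiteson. Optimistic exploration even with a pessimistic initialisation. ICLR, 2020.

[Raz03] A. Razborov. Quantum communication complexity of symmetric predicates. *Izvestiya: Mathematics*, 2003.

[Sch42] I. J. Schoenberg. Positive definite functions on spheres. *Duke Math. J.*, 1942.

[Sza76] S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.

[Vas98] V. A. Vassiliev. On $r$-neighbourly submanifolds in $\mathbb R^N$. *Topol. Methods Nonlinear Anal.*, 1998.

[VO24] S. Vakili, J. Olkhovskaya. Kernel-based function approximation for average reward reinforcement learning: an optimist no-regret algorithm. arXiv:2410.23498.

[Yan+20] Z. Yang, C. Jin, Z. Wang, M. Wang, M. I. Jordan. On function approximation in reinforcement learning: optimism in the face of large state spaces. arXiv:2011.04622.

[Zan+20] A. Zanette, A. Lazaric, M. Kochenderfer, E. Brunskill. Learning near optimal policies with low inherent Bellman error. ICML, 2020.

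# Appendix A: Additional Theorems

We use the following classical results.

- **Borsuk–Ulam.** A continuous map from the unit sphere of an $n$-dimensional normed space to $\mathbb R^D$, with $D<n$, takes equal values at some antipodal pair.
- **Khintchine** [Sza76]. If $v$ is uniform on $\{\pm p^{-1/2}\}^p$, then $\mathbb E|v^Tz|\ge|z|/\sqrt{2p}$ for all $z\in\mathbb R^p$.
- **Markov.** A polynomial $P$ of degree at most $j$ satisfies $\max_{[0,1]}|P'|\le2j^2\max_{[0,1]}|P|$.
- **John.** A normed space of dimension at most $D$ has a Euclidean norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le\sqrt D\,\|\cdot\|$.
- **Schoenberg** [Sch42]. If $\kappa(x^Tx')$ is a continuous positive semidefinite kernel on $\mathbb S$, then $\kappa=\sum_nc_nP_n$ with $c_n\ge0$ and $\sum_nc_n=\kappa(1)$. Here $P_n$ is the Gegenbauer polynomial of degree $n$ for $\mathbb S$, normalized by $P_n(1)=1$.
- **Laplace** [AH12, Chapter 2]. For $d\ge3$, $P_n(z)=\mathbb E(z+i\sqrt{1-z^2}\,\xi)^n$, where $\xi$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

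For the upper bounds, write $z(x)=(1,x)$ and define

$$
V_t=\Lambda\,\mathrm{Id}+\sum_{i<t}z(x_i)z(x_i)^T,\qquad
\hat r_t(x)=z(x)^TV_t^{-1}\sum_{i<t}Y_iz(x_i),\qquad
u_t(x)=\tfrac\Lambda2\,z(x)^TV_t^{-1}z(x).
$$

The function $u_t$ is quadratic and takes values in $[0,1]$ on $\mathbb S$.

**Lemma A.1.** *We always have $\sum_{t\le T}u_t(x_t)\le\Lambda^2$. With probability at least $1-1/(4T)$, we have $|\hat r_t-r|\le3\sqrt{u_t}$ on $\mathbb S$ for all $t\le T$.*

*Proof.* Put $\Gamma=\log(\det V_{T+1}/\det V_1)$, so that $\Gamma\le(d+1)\log(1+T)$. Since $|z|^2=2\le\Lambda$, Lemma 11 of [APS11] gives $\sum_tz(x_t)^TV_t^{-1}z(x_t)\le2\Gamma\le2\Lambda$. This is the first claim.

The noise is $1/2$-subgaussian, and $|(\theta_0,\theta)|\le\theta_0+|\theta|\le1$. By Theorem 2 of [APS11], with the stated probability the ridge parameter has error at most

$$
\tfrac12\sqrt{\Gamma+2\log(4T)}+\sqrt\Lambda\le\tfrac32\sqrt\Lambda
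$$

in the $V_t$-norm, for all $t\le T$. Cauchy–Schwarz gives $|\hat r_t-r|\le\frac32\sqrt{2u_t}$. ∎

Suppose that $G(u)\ge\sqrt u$ on $[0,1]$, and set $b_t=3G(u_t)$ and $Q_t=\hat r_t+b_t$. On the event of the lemma,

$$
0\le Q_t-r\le6\,G(u_t). \tag{4}
$$

This critic solves (1) with $\lambda=\Lambda$ for the following regularizer: $I(Q)$ is the squared norm of the coefficients of $Q-b_t$ if that function is affine, and is infinite otherwise.

# Appendix B: Proofs

## B.1 Proof of Theorem 2.2

We first isolate the mechanism of Example 2.1.

**Lemma B.1.** *Let $\ell:\mathbb S\to\mathbb R^p$ be affine with $|\ell|\le1$, and fix a finite list of states. Suppose that for every critic available to the agent, the list contains a state whose chosen action has $|\ell|\le\eta$ and whose rejected action has $|\ell|\ge\gamma$. Then some instance using these states has*

$$
\mathbb E\,\mathrm{Reg}_T\ge\frac{(\gamma-\eta)T}{4\sqrt{2p}}-\frac{\eta T^2}{2}.
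$$

*Proof.* Draw $v$ uniformly from $\{\pm p^{-1/2}\}^p$, and use Bernoulli rewards with mean $r_v=(1+v^T\ell)/2$. In each round, present the first state in the list that has the stated property for $Q_t$. This rule does not depend on $v$.

Compare this with the interaction in which every reward is a fair coin. Each action played has $|r_v-1/2|\le\eta/2$, so the two interactions can be coupled to agree except with probability $\eta T/2$. Regret, computed with $r_v$, lies in $[0,T]$. Its expectations in the two interactions therefore differ by at most $\eta T^2/2$.

With fair coins, the chosen action $x_t$ and the rejected action $x_t'$ are independent of $v$. By symmetry and Khintchine's inequality, the regret of round $t$, averaged over $v$, is

$$
\tfrac12\,\mathbb E_v\big(v^T(\ell(x_t')-\ell(x_t))\big)_+
=\tfrac14\,\mathbb E_v\big|v^T(\ell(x_t')-\ell(x_t))\big|
\ge\frac{\gamma-\eta}{4\sqrt{2p}} .
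$$

Sum over $t$, and choose a $v$ whose expected regret is at least the average. ∎

**Part 1.** Let $\mathcal P$ be the space of functions $q(x)=a^Tx+x^TAx$ on $\mathbb S$, with $A$ symmetric and traceless. It has dimension $D_d$ and contains no nonzero constant. Hence $\max q-\min q$ is a norm on $\mathcal P$. Let $\Sigma$ be its unit sphere. For $q\in\Sigma$ put $p_q=q-\min q$, so that

$$
0\le p_q\le1,\qquad p_{-q}=1-p_q .
$$

*Each $p_q$ is the squared norm of an affine map.* Let $x_0$ minimize $q$ on $\mathbb S$. There is a Lagrange multiplier $\nu$ such that $M=A-\nu\,\mathrm{Id}$ satisfies $a+2Mx_0=0$. On $\mathbb S$, the function $a^Tx+x^TMx$ differs from $q$ by a constant. Expanding it at $x_0$ gives

$$
p_q(x)=(x-x_0)^TM(x-x_0)\qquad(x\in\mathbb S).
$$

Every vector not orthogonal to $x_0$ is a multiple of some $x-x_0$ with $x\in\mathbb S$. Since $p_q\ge0$, it follows that $M\succeq0$. Thus $p_q=|\ell_q|^2$, where $\ell_q(x)=M^{1/2}(x-x_0)\in\mathbb R^d$.

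*Choosing $q$.* Let $\Psi(s)=\psi(s,2)-\psi(s,1)$. The agent plays action 2 exactly when $w_t^T\Psi(s)>0$. Fix $\eta\in(0,1/2)$. For $q\in\Sigma$, let $\pi_q$ be the probability measure on states whose density, with respect to the uniform measure on $\mathbb S\times\mathbb S$, is proportional to

$$
\frac{(\eta^2-p_q(x))_+\,(\eta^2-p_{-q}(x'))_+}{1+|\Psi(x,x')|}.
$$

The normalizing constant is positive, because the numerator is positive on a nonempty open set. By bounded convergence, $F(q)=\int\Psi\,d\pi_q$ is a continuous map from $\Sigma$ to $\mathbb R^D$. Since $D<D_d$, there is a $q$ with $F(q)=F(-q)$.

*Choosing the states.* Put $E_-=\{p_q<\eta^2\}$ and $E_+=\{p_q>1-\eta^2\}$. Then $\pi_q$ is concentrated on $E_-\times E_+$, and $\pi_{-q}$ on $E_+\times E_-$. In finite dimension, the mean of an integrable random vector lies in the convex hull of any set that contains it almost surely. By Carathéodory's theorem, $F(q)$ is therefore a convex combination of the values of $\Psi$ on at most $D+1$ states in $E_-\times E_+$. It is also such a combination on at most $D+1$ states in $E_+\times E_-$.

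Consider any $w$. If $w^TF(q)\le0$, some state of the first list has $w^T\Psi\le0$, and the agent plays action 1 there. If $w^TF(q)>0$, some state of the second list has $w^T\Psi>0$, and the agent plays action 2 there. In both cases it chooses a point of $E_-$ and rejects a point of $E_+$.

Lemma B.1 now applies with $\ell=\ell_q$, $p=d$ and $\gamma=1-\eta$. Since $4\sqrt2<6$, a sufficiently small $\eta$ gives the claim.

**Part 2.** Let $\psi$ evaluate a basis of $\mathcal P$ at the action. Take $G(u)=\epsilon+u/(4\epsilon)\ge\sqrt u$, with $\epsilon=\Lambda/(2\sqrt T)$. The critic $\hat r_t+3G(u_t)$ is quadratic, so on $\mathbb S$ it is a constant plus an element of $\mathcal P$. On the event of Lemma A.1, inequality (4) gives optimism and

$$
\mathrm{Reg}_T\le\mathrm{Sur}_T\le6\Big(\epsilon T+\frac{\Lambda^2}{4\epsilon}\Big)=6\Lambda\sqrt T .
$$

The complementary event contributes at most $1/4$ to the expected regret. ∎

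## B.2 Proof of Proposition 2.3

Write $x=(x^{(1)},x^{(2)})$, with blocks of sizes $d_1=\lfloor d/2\rfloor$ and $d_2=\lceil d/2\rceil$. Then $d_1d_2=\lfloor d^2/4\rfloor$. Set $\delta=2^{-(b+1)/(d_1d_2)}$. By comparing volumes, the operator-norm unit ball of $\mathbb R^{d_2\times d_1}$ contains a finite $\delta$-separated set $\mathcal A$ with at least $\delta^{-d_1d_2}>2^b$ elements. For $A\in\mathcal A$ put

$$
\ell_A(x)=(x^{(2)}-Ax^{(1)})/\sqrt2,
$$

so that $|\ell_A|\le1$ on $\mathbb S$.

For each pair $A\ne A'$, choose a unit vector $y$ with $|(A-A')y|\ge\delta$. Form a state $(x,x')$ by normalizing $(y,Ay)$ and $(y,A'y)$. Then

$$
\ell_A(x)=\ell_{A'}(x')=0,\qquad|\ell_A(x')|\ge\delta/2,\qquad|\ell_{A'}(x)|\ge\delta/2 .
$$

Say that a policy *fails* at $A$ if, in one of these states, it chooses an action with $\ell_A=0$ over one with $|\ell_A|\ge\delta/2$. Every policy fails at one or both members of each pair, and hence at all but at most one element of $\mathcal A$. Since $|\mathcal A|>2^b$, there is an $A$ at which all the policies fail. Apply Lemma B.1 to $\ell_A$, with $\eta=0$, $\gamma=\delta/2$ and $p=d_2\le d$, and use $8\sqrt2<12$. ∎

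## B.3 Proof of Theorem 2.4

Keep $d_1,d_2$ as above. Let $\phi$ be a Borel map from $\mathbb S$ into the unit ball of a separable Hilbert space. For a $d_1$-dimensional subspace $L$ and $\alpha\in[0,1]$, define

$$
F_L(\alpha)=\mathbb E\,\phi\big(\sqrt{1-\alpha}\,y+\sqrt\alpha\,v\big),
$$

where $y$ and $v$ are independent uniform unit vectors in $L$ and $L^\perp$. This is the mean feature at distance $\sqrt\alpha$ from $L$. The next lemma shows that, for a typical $L$, it behaves like a polynomial of low degree in $\alpha$.

**Lemma B.2.** *Let $d\ge8$. Let $\sigma$ be a signed measure on $[0,1]$, of total variation $\|\sigma\|$, that annihilates all polynomials of degree less than $j$. For uniformly random $L$,*

$$
\mathbb E_L\Big\|\int F_L\,d\sigma\Big\|^2\le\frac{2\|\sigma\|^2}{N_j}.
$$

*Proof.* Let $O$ be a Haar orthogonal matrix, and put $\kappa(x^Tx')=\mathbb E_O\langle\phi(Ox),\phi(Ox')\rangle$. This kernel is positive semidefinite, and $\kappa(1)\le1$. It is continuous, because translations act continuously on $L^2$ of the orthogonal group. Schoenberg's theorem gives $\kappa=\sum_nc_nP_n$, with $c_n\ge0$ and $\sum_nc_n\le1$.

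Let $U$ and $V$ be coordinates of independent uniform unit vectors in $\mathbb R^{d_1}$ and $\mathbb R^{d_2}$. Writing $L$ as the image under $O$ of a fixed subspace, we obtain

$$
\mathbb E_L\langle F_L(\alpha),F_L(\alpha')\rangle=\sum_nc_n\,\mathbb EP_n(aU+bV),
\qquad a=\sqrt{(1-\alpha)(1-\alpha')},\quad b=\sqrt{\alpha\alpha'} . \tag{5}
$$

Suppose first that $n<2j$. The odd moments of $U$ and $V$ vanish, so $\mathbb EP_n(aU+bV)$ is a polynomial in $a^2,b^2$ of total degree less than $j$. It is then a polynomial in $\alpha$ of degree less than $j$, and $\sigma$ annihilates it.

Now suppose that $n\ge2j$. Laplace's formula gives

$$
|P_n(z)|\le\mathbb E_\xi\big(z^2+(1-z^2)\xi^2\big)^j .
$$

The integrand is nondecreasing in both $z^2$ and $\xi^2$. By Cauchy–Schwarz, $a+b\le1$, so $(aU+bV)^2\le\max(U^2,V^2)$. Let $\zeta$ be a coordinate of an independent uniform unit vector in $\mathbb R^{d_1-1}$. Then $V^2$ is stochastically at most $U^2$, and $\xi^2$ is stochastically at most $\zeta^2$. Hence

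$$
\mathbb E|P_n(aU+bV)|\le2\,\mathbb E\big(U^2+(1-U^2)\zeta^2\big)^j .
$$

The variable in parentheses has the law of the sum of two squared coordinates of a uniform unit vector in $\mathbb R^{d_1}$, which is $\mathrm{Beta}(1,d_1/2-1)$. Its $j$-th moment is

$$
\prod_{i=0}^{j-1}\frac{1+i}{d_1/2+i}\le\frac1{N_j}.
$$

Integrating (5) against $\sigma\otimes\sigma$ finishes the proof. ∎

**Part 1.** Put $\phi(x)=\psi((x,-x),1)$ and $f_t(x)=\langle w_t,\phi(x)\rangle$.

*Choosing the subspace.* Let $\sqrt{\alpha_0}=1/(32Rj^2)$. On polynomials of degree less than $j$ with the supremum norm, the functional $P\mapsto P(\alpha_0)-P(0)$ has norm at most $2j^2\alpha_0$, by Markov's inequality. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\tau$ on $[0,1]$ with $\|\tau\|\le2j^2\alpha_0\le1$.

The measure $\sigma=\delta_{\alpha_0}-\delta_0-\tau$ annihilates these polynomials, and $\|\sigma\|\le3$. By Lemma B.2, we can fix $L$ with $\|\int F_L\,d\sigma\|\le3\sqrt{2/N_j}$. Write $\bar f_t(\alpha)=\langle w_t,F_L(\alpha)\rangle$. Since $|\bar f_t|\le R$ and $\|w_t\|\le B$, the hypothesis on $N_j$ gives

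$$
\bar f_t(\alpha_0)-\bar f_t(0)
=\int\bar f_t\,d\tau+\int\bar f_t\,d\sigma
\le2j^2\alpha_0R+3B\sqrt{2/N_j}
\le\frac{3}{1024Rj^2}. \tag{6}
$$

*The instances.* Present i.i.d. states $(y,-y)$, with $y$ a uniform unit vector in $L$. For a unit vector $v\in L^\perp$, use the noiseless reward $r_v(x)=(1+v^Tx)/2$. Every observed reward is $1/2$, so the law of the interaction and of the surplus does not depend on $v$.

*Using optimism.* Let $W_t$ be the closed set of unit vectors $v\in L^\perp$ for which $f_t\ge\max(r_v,r_{-v})$ on $\mathbb S$. By optimism, each $v$ belongs to $W_t$ with probability at least $1/2$. The normalized measure of $W_t$ thus has mean at least $1/2$. As it is at most 1, it is at least $1/4$ with probability at least $1/3$.

On this event, $f_t\ge1/2$ everywhere. Moreover, for $v\in W_t$ and every unit $y\in L$,

$$
f_t\big(\sqrt{1-\alpha_0}\,y+\sqrt{\alpha_0}\,v\big)\ge\frac{1+\sqrt{\alpha_0}}2 .
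$$

Averaging gives $\bar f_t(\alpha_0)-1/2\ge\sqrt{\alpha_0}/8=1/(256Rj^2)$. By (6), $\bar f_t(0)-1/2\ge1/(1024Rj^2)$.

The state $s_t=(y,-y)$ is independent of $Q_t$, and its greedy value is at least $f_t(y)$. So on the event above, the conditional expected surplus of round $t$ is at least $\bar f_t(0)-1/2$. Off the event it is nonnegative. Each round therefore contributes at least $1/(3072Rj^2)$.

*Finite dimension.* Apply John's theorem to the bounded functions in the given space, with the supremum norm. In the resulting Euclidean norm, each point evaluation has norm at most 1, and each critic has norm at most $R\sqrt D$. Let $\psi(s,a)$ be the vector representing evaluation at $(s,a)$.

**Part 2.** We need a bounded polynomial above $\sqrt u$ that is small at zero. For $u=\sin^2\omega$ with $\omega\in[0,\pi/2]$, consider the normalized Fejér kernel

$$
\Phi(u)=\Big(\frac{\sin j\omega}{j\sin\omega}\Big)^2 .
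$$

It is a polynomial in $u$ of degree $j-1$, with $0\le\Phi\le1$ and $\Phi(0)=1$. Markov's inequality for $2\Phi-1$ gives $1-\Phi(u)\le j^2u$.

For a bound in the other direction, use the identity $j^2\csc^2(j\omega)=\sum_{l=0}^{j-1}\csc^2(\omega+l\pi/j)$. Away from its poles,

$$
\frac1{\Phi(u)}=1+u\sum_{l=1}^{j-1}\csc^2(\omega+l\pi/j)\ge1+\frac{j^2u}{10},
$$

because one of the angles in the sum lies within $\pi/j$ of $\pi$. By continuity, $1-\Phi(u)\ge\frac12\min(1,j^2u/10)$ on all of $[0,1]$.

Set $\rho=R/13\ge1$, $\epsilon=5/(2\rho j^2)$ and $G=\epsilon+2\rho(1-\Phi)$. Then

$$
\sqrt u\le\epsilon+\rho\min(1,j^2u/10)\le G(u)\le\min\big(3\rho,\ \epsilon+2\rho j^2u\big).
$$

The first inequality follows from $\rho\ge1$ when the minimum is 1, and from the AM–GM inequality otherwise.

Use $Q_t=\hat r_t+3G(u_t)$ if $\max_{\mathbb S}|\hat r_t|\le4$, and $Q_t=1$ otherwise. These critics have degree at most $2j$ and are bounded by $4+9\rho\le R$. On the event of Lemma A.1, the first case always applies, and (4) gives optimism and

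$$
\mathrm{Sur}_T\le6\epsilon T+12\rho j^2\Lambda^2=\frac{195T}{Rj^2}+\frac{12}{13}Rj^2\Lambda^2 .
$$

The complementary event contributes at most $R/4\le Rj^2\Lambda^2/13$ to the expectation. ∎

## B.4 Proof of Corollary 2.5

For the upper bound, use part 2 of Theorem 2.4 with $j=20n$. The first term is at most $\epsilon T/2$, and the second is $o(T)$. The polynomials used lie in a space of dimension at most $\binom{d+40n}{d}$.

For the lower bound, take $j=\lfloor n/60\rfloor$. For small $\epsilon$ we have $j\ge2$ and $1/(3072Rj^2)>\epsilon$. By part 1, an $\epsilon$-sufficient space of dimension $D$ must satisfy

$$
D>\frac{N_j}{5000^2R^4j^4}.
$$

Since $d\ge40$, we have $N_j\ge j^9/9!$. Hence $D\ge\sqrt{N_j}$ once $\epsilon\le\epsilon_0(R)$.

Finally, for integers $1\le a\le b$, the quantity $\log\binom{a+b}{a}$ lies between $a\log(1+b/a)$ and $a\log(e(1+b/a))$. It therefore changes by at most a constant factor when $a$ and $b$ do. Both bounds thus have logarithm of order $\log\binom{d+n}{n}$. ∎

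## B.5 Proof of Theorem 2.6

Rescaling $K$ does not change (3), so assume that $K(x,x)\le1$. We first find a nonnegative combination of kernel functions that is larger at a new point than at all of its centers.

**Lemma B.3.** *Let $f=(f_1,\dots,f_m)$ with $f_i\in\mathcal H$, $\sum_i\|f_i\|_{\mathcal H}^2\le B^2$ and $|f|\le1$. Let $\gamma>0$. Suppose a finite set of at least $2+49B^2/\gamma^2$ points satisfies*

$$
f(x)^T(f(x)-f(y))\ge\gamma\qquad\text{for all distinct }x,y\text{ in the set}. \tag{7}
$$

*Then it contains distinct points $x,y_1,\dots,y_n$, with $n\ge1$, such that some convex combination $U$ of the $K(y_i,\cdot)$ has $U(x)>\max_iU(y_i)$.*

*Proof.* For a subset $S$, let $K_S$ be its Gram matrix, and let $f_S$ be the matrix with rows $f(y)^T$ for $y\in S$. Put

$$
A=K_S+\mathrm{Id},\qquad h=A^{-1}f_S,\qquad\mathcal E(S)=\operatorname{tr}(f_S^TA^{-1}f_S).
$$

For $g\in\mathcal H$, the reproducing property gives $g_S^TA^{-1}g_S=\max_a(2a^Tg_S-a^TAa)\le\|g\|_{\mathcal H}^2$. Hence $0\le\mathcal E(S)\le B^2$. Write $h_y$ for the row of $h$ at $y$. The Schur complement formula and $A\succeq\mathrm{Id}$ give

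$$
\mathcal E(S)-\mathcal E(S\setminus\{y\})=\frac{|h_y|^2}{(A^{-1})_{yy}}\ge|h_y|^2 .
$$

Let $\tau=\gamma/7$. Starting from the whole set, repeatedly delete a point with $|h_y|>\tau$ and recompute $h$. There are at most $B^2/\tau^2$ deletions. We end with a set $S$ of at least two points on which every $|h_y|\le\tau$.

Choose $x\in S$ maximizing $(A\mathbf 1)_x$, and put $\mu=\tau\mathbf 1+hf(x)$. The entries of $\mu$ lie in $[0,2\tau]$. Since $A\mu=\tau A\mathbf 1+f_Sf(x)$, condition (7) gives

$$
(A\mu)_x-(A\mu)_y\ge\gamma\qquad(y\in S\setminus\{x\}).
$$

Let $U=\sum_{y\ne x}\mu_yK(y,\cdot)$. Using $|K|\le1$,

$$
U(x)=(A\mu)_x-(1+K(x,x))\mu_x\ge(A\mu)_x-4\tau,
$$

$$
U(y)=(A\mu)_y-\mu_y-K(x,y)\mu_x\le(A\mu)_y+2\tau .
$$

Thus $U(x)-U(y)\ge\gamma-6\tau>0$ for every $y\in S\setminus\{x\}$. In particular, the weights of $U$ are not all zero, and we can normalize them. ∎

We now move the points until the inequality becomes an identity.

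**Lemma B.4.** *Given the conclusion of Lemma B.3, there are points and weights satisfying (3) in which every $y_i$ is at distance at least $\rho_0$ from $x^*$. Here $\rho_0=\min_i|x-y_i|$ is computed in the given configuration.*

*Proof.* Write $k_x=K(x,\cdot)$. For any configuration $(x,y_1,\dots,y_n)$, let $g$ be the point of $\operatorname{conv}\{k_{y_i}\}$ nearest to $k_x$ in $\mathcal H$, and set

$$
\chi=\langle k_x-g,\,g\rangle .
$$

The map $x\mapsto k_x$ is continuous, and the nearest point of a convex hull depends continuously on the point and the vertices. So $\chi$ is a continuous function of the configuration. The characterization of the nearest point gives

$$
\langle k_x-g,\,g'\rangle\le\chi\qquad\text{for all }g'\in\operatorname{conv}\{k_{y_i}\}. \tag{8}
$$

In the given configuration, take $g'=U$. Since $\langle g,U\rangle$ is an average of the values $U(y_i)$, we get $\chi\ge U(x)-\langle g,U\rangle>0$.

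Move each $y_i$ along a great circle, away from $x$, until it reaches $-x$. Then rotate the pair $(x,-x)$ to a position with $K(x,x)\le K(-x,-x)$. There, Cauchy–Schwarz gives $\chi=K(x,-x)-K(-x,-x)\le0$. No distance $|x-y_i|$ decreases along this path, and at some point of it $\chi=0$.

At that point set $x^*=x$ and write $g=\sum_i\mu_ik_{y_i}$, merging equal points and discarding zero weights. By (8), the numbers $\langle k_{x^*}-g,k_{y_i}\rangle$ are nonpositive. Their $\mu$-average is $\chi=0$, so they all vanish. This is (3) for $Q=k_{y_i}$. Identity (3) also holds for constants, and so it holds for the whole space by linearity. ∎

It remains to find points satisfying (7). For $\rho\le1$, the sphere contains a $\rho$-separated set of at least $\rho^{-(d-1)}$ points. To see this, take such a set in the unit ball of $\mathbb R^{d-1}$ and lift it to a hemisphere.

**When the coordinate functions belong to $\mathcal H$.** Take $f(x)=x$ and $\rho=(200B^2)^{-1/(d-5)}$. We have $B\ge1$, because the norm of $\mathcal H$ dominates the supremum norm. A $\rho$-separated set satisfies (7) with $\gamma=\rho^2/2$, and

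$$
\rho^{-(d-1)}=200B^2\rho^{-4}\ge2+49B^2/\gamma^2 .
$$

The two lemmas give (3) with $|x^*-y_i|\ge\rho$. The reward gaps are $r(x^*)-r(y_i)=|x^*-y_i|^2/4\ge\rho^2/4$.

**For an arbitrary continuous kernel.** If $k_x=k_y$ for two distinct points, they already satisfy (3) with $n=1$. Otherwise $\mathcal H$ separates points. By the Stone–Weierstrass theorem, there are $f=(f_1,\dots,f_m)$ with $f_i\in\mathcal H$ and a polynomial map $P$ such that $|P(f(x))-x|\le1/2$ on $\mathbb S$. Rescaling, we may assume that $|f|\le1$.

The map $x\mapsto P(f(x))/|P(f(x))|$ is homotopic to the identity of $\mathbb S$, so it is onto. Thus a Lipschitz map takes $f(\mathbb S)$ onto $\mathbb S$. For small $\rho$, the set $f(\mathbb S)$ therefore contains $\Omega(\rho^{-(d-1)})$ points that are $\rho$-separated.

Sort these points by the value of $|f|^2$ into intervals of length $\rho^2/2$. Some interval holds $\Omega(\rho^{-(d-3)})$ of them. Choose one preimage of each. Any two of these preimages satisfy

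$$
f(x)^T(f(x)-f(y))=\tfrac12\big(|f(x)-f(y)|^2+|f(x)|^2-|f(y)|^2\big)\ge\rho^2/4 .
$$

With $f$ fixed, Lemma B.3 asks for $O(\rho^{-4})$ points. Since $d-3>4$, we have enough when $\rho$ is small, and the two lemmas give (3).

**The agent never plays $x^*$.** Suppose that only the $y_i$ have been played before round $t$. By (2) and (3), $Q_t(x^*)\le\max_iQ_t(y_i)$. As $x^*$ is listed last, the agent again plays one of the $y_i$. Induction on $t$, together with the gaps computed above, completes the proof. ∎
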